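\documentclass[letterpaper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\sF}{\mathcal F}
\newcommand{\sM}{\mathcal M}
\newcommand{\sS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\uX}{\underline X}
\newcommand{\oY}{\overline Y}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Zero terminal wealth and singular dual optimizers]{Zero terminal wealth and singular dual optimizers in utility maximization}
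\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor with relative risk aversion bounded away from zero and infinity trades in a nondegenerate diffusion market that satisfies a moment condition. She receives a nonnegative, locally Lipschitz function of the terminal state and cannot borrow against it. We prove that, unless an explicit overdetermined equation has a solution, her optimal wealth vanishes at maturity with positive probability, whatever her initial capital. If the endowment is bounded and the borrowing constraint is forced by solvency, the dual problem is then never attained by a martingale measure. In factor models with bounded diffusion coefficients, constant stock volatility and a market price of risk bounded away from zero and infinity, this yields a classification: for a bounded Lipschitz payoff, an optimal martingale measure exists, at one wealth level or at all of them, if and only if the payoff is replicable. We also show that in a class of stochastic volatility models the holder of a put has no optimal martingale measure, although there is no facelift.
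\end{abstract}

\maketitle

\section{Introduction}

An investor in an incomplete market values small claims by her marginal utility. The convenient case is the one in which this valuation is an expectation under a martingale measure, that is, in which the dual of her investment problem has a countably additive solution. For utilities on the half-line and no endowment, this can fail \cite{KS}, but it holds under mild conditions, for instance when the market price of risk is bounded and relative risk aversion is bounded away from zero and infinity \cite{KW}. It is also equivalent to the uniqueness of marginal utility-based prices of all bounded claims \cite{HKS}.

\medskip

With a random endowment, Cvitani\'c, Schachermayer and Wang \cite{CSW} find the dual optimizer among finitely additive measures. Larsen, Soner and \v Zitkovi\'c \cite{LSZ} discovered that this enlargement is needed in ordinary models. They showed that the value function has a facelift at maturity, and used it to rule out countably additive optimizers. Their general non-attainment statement concerns large values of the dual variable, hence poor investors. They reach all wealth levels in one model, where the endowment is independent of a Black--Scholes stock, and under an integrability condition that excludes, for example, a put on the non-traded factor. Their sequel \cite{CDP} shows that marginal prices can then form an interval. This leaves the main question open: for which endowments, and at which wealth levels, is there an optimal martingale measure? One might expect that a rich investor with a small claim behaves as if the claim were absent.

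\medskip

We show that she does not. We work in a multidimensional nondegenerate diffusion model with a moment condition, and assume that relative risk aversion is bounded away from zero and infinity. The endowment is a nonnegative, locally Lipschitz function of the terminal state, and cannot be borrowed against. Theorem \ref{thm:main} states that the optimal wealth ends at zero with positive probability, \emph{for every initial capital}, unless the endowment has what we call a floor. A floor is a solution of an overdetermined first-order equation that involves only the data of the problem. If there is none, the endowment is bounded, and the borrowing constraint follows from solvency, then the dual optimizer is never countably additive and marginal prices are never unique for all bounded claims. In factor models with bounded diffusion coefficients, constant stock volatility and a market price of risk bounded away from zero and infinity, we obtain a complete answer for bounded Lipschitz payoffs: an optimal martingale measure exists if and only if the payoff is replicable (Theorem \ref{thm:class}).

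\medskip

The reason is geometric. Close to maturity, unhedgeable moves of the state leave wealth unchanged, while hedgeable moves change marginal utility by a prescribed factor. These two rules do not commute, so a closed loop of the state can destroy wealth. For a smooth equation, the support theorem \cite{SV} would make this precise. Here nothing is known in advance about the regularity of the optimal controls, and the decisive step takes place in the boundary layer of the facelift, where wealth is exponentially small. We replace regularity by a comparison principle for optimizers and by an inequality for orthogonal martingales that stay near a monotone curve.

\medskip

Two further consequences concern earlier work. When there is no floor, the optimal proportion of wealth held in stocks is not square integrable; this is the regularity asked for in \cite[Section 5.3]{HHIRZ}. Also, terminal marginal utility is not represented by a \emph{local} martingale deflator. This contradicts \cite[Theorem 3.7]{GLY}, and we give an independent elementary counterexample to that theorem in Remark \ref{rem:GLY}.

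\medskip

Section \ref{sec:ex} explains the mechanism in an example. Section \ref{sec:gen} contains the main theorem and its proof, Section \ref{sec:dual} its consequences for the dual problem, and Section \ref{sec:factor} the classification. Section \ref{sec:put} shows that, in certain stochastic volatility models, a put has no optimal martingale measure even though it has no facelift. We do not claim that a floor guarantees attainment in general, and we do not address the conjecture in \cite{LSZ} on characterizing the value function by dynamic programming.

\section{An illustrative example}\label{sec:ex}

\subsection{The model}
Let $B$ and $W$ be independent Brownian motions, and let
\[
dS_t=S_t\sigma_0(\lambda\,dt+dB_t),\qquad F_t=\varrho B_t+\sqrt{1-\varrho^2}\,W_t,
\]
with $\sigma_0>0$, $\lambda\neq0$ and $|\varrho|<1$. The investor trades $S$, has constant relative risk aversion $\gamma_0$, and receives $\psi(F_T)$, where $\psi$ is locally Lipschitz and $\inf\psi=0$. Solvency forces her wealth $X$ to be nonnegative. The case $\varrho=0$ is the example of \cite{LSZ}, and $\psi(f)=e^f$ gives the non-traded asset problem of \cite{HH}.

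\subsection{A loop that destroys wealth}
The following computation is only heuristic. Take $\varrho=0$ and logarithmic utility. Just before maturity, marginal utility is close to $1/(X+\psi(W))$. A fast move of $W$ does not change $X$. A fast move of $B$ by $b$ multiplies marginal utility by $e^{-\lambda b}$, and so multiplies $X+\psi(W)$ by $e^{\lambda b}$.

Let $B$ move by $b$ while $W=w_1$, let $W$ move to $w_2$, and then let $B$ and $W$ return in that order. The wealth $x$ becomes
\[
x-\big(\psi(w_2)-\psi(w_1)\big)\big(1-e^{-\lambda b}\big).
\]
If $\psi$ is not constant, the loss can be made positive, and it does not depend on $x$. Finitely many loops exhaust any fortune.

\subsection{The result}
The next statement follows from the general theory below.

\begin{proposition}\label{pro:ex}
If $\psi$ is bounded and not constant, then the optimal wealth satisfies $\PP[X_T=0]>0$ for every initial capital $x>0$, and the dual problem \eqref{eq:dual} has no minimizer among martingale measures for any $z>0$. The first conclusion also holds for $\psi(f)=e^f$, provided $\lambda\neq\gamma_0\varrho$.
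\end{proposition}

The proof is given after Proposition \ref{pro:nofloor}.

\begin{remark}\label{rem:exc}
Exceptions do exist. Let $\lambda=\varrho=0$, and let $\psi$ be bounded and vanish on an interval. Not trading is optimal, and $U'(x+\psi(W_T))$ is a multiple of a martingale density. Its mean covers $(0,\infty)$ as $x$ varies, so the dual problem is attained for every $z>0$. In particular, Corollary 4.3 in the 2014 arXiv version of \cite{LSZ} needs an additional hypothesis.
\end{remark}

\section{A general diffusion model}\label{sec:gen}

\subsection{The market}
We work on Wiener space with the augmented filtration of a Brownian motion $(B,W)$ of dimension $d+m$. The interest rate is zero. The state $\eta=(S,F)$ consists of $d$ stock prices and $m$ non-traded factors. It takes values in a product $E=E_S\times E_F$ of open connected sets, and
\[
dS=\sigma(\eta)\big(\lambda(\eta)\,dt+dB\big),\qquad
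dF=\beta(\eta)\,dt+\rho(\eta)\,dB+\varsigma(\eta)\,dW .
\]
Let $\sM$ be the set of equivalent local martingale measures for $S$ on $\sF_T$.
\begin{enumerate}[label=(\textbf{A\arabic*}),series=asm]
\item The coefficients are locally Lipschitz, and $\sigma$ and $\varsigma$ are invertible. For every initial state, $\eta$ stays in $E$ and $\sM\neq\emptyset$.
\end{enumerate}
A \textbf{wealth process} has the form $X=x+\int\pi\cdot dS$. It is \textbf{admissible} if it is bounded below by a constant. A claim is \textbf{replicable} if it is the terminal value of a bounded wealth process.

Put $Z=\mathcal E(-\int\lambda(\eta)\cdot dB)$. We call a constant plus a stochastic integral with respect to $B$ a \textbf{$B$-integral}, and similarly for $W$; integrands may depend on both. Then $X$ is a wealth process if and only if $ZX$ is a $B$-integral. A positive process $Y$ is a local martingale deflator, meaning that $Y$ and $YS$ are local martingales, if and only if $Y/Z$ is a $W$-integral.

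\subsection{Preferences and endowment}
We assume the following.
\begin{enumerate}[resume*=asm]
\item $U\in C^2(0,\infty)$, $U'>0$, and $1-p\le -xU''(x)/U'(x)\le\gamma$ for some $p\in(0,1)$ and $\gamma>1$.
\item For some $p'\in(p,1)$, the expectation $\E[Z_T^{-p'/(1-p')}]$ is locally bounded as a function of the initial state.
\item The endowment is $\psi(\eta_T)$, where $\psi:E\to[0,\infty)$ is locally Lipschitz.
\end{enumerate}
We write $I=(U')^{-1}$, $V(y)=\sup_{x>0}(U(x)-xy)$, $U'(0)=\infty$ and $U'(\infty)=0$. The letters $C$ and $c$ denote positive constants that may change from line to line. Negative powers of $Z$ are submartingales, so (A3) and H\"older's inequality give
\begin{equation}\label{eq:mom}
\E[X_\delta^{p'}]\le CX_0^{p'},\qquad \delta\le T,
\end{equation}
for nonnegative wealth processes, locally uniformly in the initial state.

The investor has capital $x>0$ and maximizes
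\begin{equation}\label{eq:primal}
\E\big[U(X_T+\psi(\eta_T))-U(1+\psi(\eta_T))\big]
\end{equation}
over \emph{nonnegative} wealth processes with $X_0=x$. The second term only ensures integrability. Section \ref{sec:dual} treats the case in which nonnegativity is forced by solvency.

\subsection{Optimal pairs}
An \textbf{optimal pair} with horizon $\delta\in(0,T]$, from a given initial state, is a pair $(X,Y)=(M/Z,ZH)$ on $[0,\delta]$ such that $M\ge0$ is a $B$-integral, $H>0$ is a $W$-integral, $XY=MH$ is a martingale, and
\begin{equation}\label{eq:pair}
X_\delta=\big(I(Y_\delta)-\psi(\eta_\delta)\big)^+ .
\end{equation}
This is the first-order condition for the modified objective of \cite[Section 4]{LSZ}. Note that $Y_\delta\ge U'(X_\delta+\psi(\eta_\delta))$, with equality if $X_\delta>0$.

\begin{lemma}\label{lem:exist}
For every $x>0$, problem \eqref{eq:primal} has a unique solution, and it is the first component of an optimal pair with horizon $T$.
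\end{lemma}

\begin{proof}
Write $\psi$ for $\psi(\eta_T)$. The integrand in \eqref{eq:primal} is at most $CX_T^p$, and these variables are uniformly integrable by \eqref{eq:mom}. The claims dominated by nonnegative wealth processes with $X_0=x$ form a convex set that is closed in probability \cite[Proposition 3.1]{KS}. Koml\'os' lemma gives a maximizer $X$, and strict concavity gives uniqueness.

Let $G=U'(X_T+\psi)$, with the convention $0\cdot\infty=0$. By (A2),
\[
X_TG\le2^\gamma\big(U(2X_T+\psi)-U(X_T+\psi)\big)\in L^1 .
\]
Compare $X$ with $(1-\eps)X+\eps X'$, where $X'$ is any competitor, and let $\eps\downarrow0$. Dominated convergence and Fatou's lemma give $\E[GX'_T]\le\E[GX_T]=:xy$. By \cite[Proposition 3.1]{KS}, $G$ is dominated by the terminal value of a supermartingale deflator that starts at $y$. Such a deflator is a local martingale deflator $Y$ times a nonincreasing process that starts at $1$; see \cite[Section 4.1]{KZ} or \cite[Proposition 3.2]{LZ}. Thus $Y_0=y$, $Y_T\ge G$, and $xy\ge\E[X_TY_T]\ge\E[X_TG]=xy$. So $XY$ is a martingale and $Y_T=G$ on $\{X_T>0\}$, which gives \eqref{eq:pair}.
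\end{proof}

\subsection{Floors and the main theorem}
A $C^1$ curve $\chi=(s,f):[0,1]\to E$ is \textbf{vertical} if $s$ is constant. It is a \textbf{hedging curve} if $\dot f=\rho\sigma^{-1}\dot s$. These are the curves along which $W$ and $B$, respectively, move the state. For either kind, put
\[
J_u=\int_0^u\lambda(\chi)\cdot\sigma(\chi)^{-1}\dot s\,dr,\qquad u\in[0,1].
\]
A \textbf{floor} for $\psi$ is a function $g:E_S\to[0,\infty)$ such that, along every hedging curve,
\begin{equation}\label{eq:floor}
U'\big(g(s(u))+\psi(\chi(u))\big)\,e^{J_u}\quad\text{is constant in }(0,\infty].
\end{equation}
For $\psi\equiv0$, the function $g\equiv0$ is a floor. For smooth data, and where $g+\psi>0$, condition \eqref{eq:floor} reads
\[
\sigma^\top\nabla g+\sigma^\top\nabla_s\psi+\rho^\top\nabla_f\psi=-\frac{U'}{U''}(g+\psi)\,\lambda .
\]
This is overdetermined, because it must hold for all $f$ while $g$ depends on $s$ alone.

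\begin{theorem}\label{thm:main}
Assume \emph{(A1)--(A4)}, and suppose that $\psi$ has no floor. Then every optimal pair with horizon $T$ satisfies
\[
\PP\big[Y_T>U'(\psi(\eta_T))\big]>0 .
\]
In particular, for every initial state and every $x>0$, the solution of \eqref{eq:primal} satisfies $\PP[X_T=0]>0$.
\end{theorem}

\subsection{A proof of Theorem \ref{thm:main}}
We shall build a floor from the lower edge of the support of $X_T$. For a wealth process $X$ and a deflator $Y$, put
\[
\uX(\eta)=\lim_{r\downarrow0}\essinf_{\{|\eta_T-\eta|<r\}}X_T,\qquad
\oY(\eta)=\lim_{r\downarrow0}\esssup_{\{|\eta_T-\eta|<r\}}Y_T,
\]
with the values $\infty$ and $0$ on null sets. Then $X_T\ge\uX(\eta_T)$ a.s.

We explore the support by steering the state. The \textbf{control} of a curve $\chi$ is $\theta=(\sigma^{-1}\dot s,0)$ if it is a hedging curve, and $\theta=(0,\varsigma^{-1}\dot f)$ if it is vertical. Let $\tP\sim\PP$ be the measure under which $(B,W)$ has drift $\delta^{-1}\theta(t/\delta)$ on $[0,\delta]$. We use three standard facts.
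\begin{enumerate}[label=(S\arabic*)]
\item $\tP[A]^2\le\PP[A]\exp(\|\theta\|_\infty^2/\delta)$ for $A\in\sF_\delta$, by the Cauchy--Schwarz inequality.
\item As $\delta\to0$ and $\eta_0\to\chi(0)$, the process $(\eta_{u\delta},\log Z_{u\delta})$ converges to $(\chi(u),-J_u)$, uniformly in $u$, in $\tP$-probability. This follows from Gronwall's lemma, since the noise is of order $\sqrt\delta$.
\item Under $\tP$, $W$-integrals remain local martingales if $\chi$ is a hedging curve, and $B$-integrals do if $\chi$ is vertical.
\end{enumerate}
The first lemma uses a familiar argument from superreplication; compare \cite{CPT} and \cite[Section 5]{LSZ}.

\begin{lemma}\label{lem:vert}
If $X$ is admissible, then $\uX(s,f)$ does not depend on $f$.
\end{lemma}

\begin{proof}
After adding a constant, we may assume $X\ge0$. Let $\chi$ be vertical, $x_1>\uX(\chi(0))$ and $a>0$. By path continuity, for every $r>0$ and all small $\delta$, the event $\{|\eta_{T-\delta}-\chi(0)|<r,\ X_{T-\delta}<x_1\}$ has positive probability. Restart the model at time $T-\delta$ on this event, and use $\tP$. By (S3), $ZX$ ends below $e^ax_1$ with probability at least $1-e^{-a}$. By (S2), for small $r$ and $\delta$, we have $X_T<e^{2a}x_1$ and $|\eta_T-\chi(1)|<a$ with positive probability. Hence $\uX(\chi(1))\le\uX(\chi(0))$. Any two points with the same $s$ are joined by a vertical curve.
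\end{proof}

The corresponding statement for hedging curves is much harder. Under $\tP$, the process $H$ is a positive local martingale, and we must show that it does not fall. This requires a comparison of optimal pairs that start from different points.

Let $\sS$ be the closure, in $(0,T]\times E\times[0,\infty)\times(0,\infty)$, of the set of quadruples $(\delta,\eta_0,X_0,Y_0)$ of all optimal pairs. If we freeze the Brownian path up to time $t$, the remainder of an optimal pair is a.s.\ an optimal pair with horizon $\delta-t$, started from $\eta_t$. Using rational times and continuity, we see that a.s.
\begin{equation}\label{eq:inS}
(\delta-t,\eta_t,X_t,Y_t)\in\sS\qquad\text{for all }t<\delta .
\end{equation}
The estimates on $\sS$ below pass to limits, so it suffices to prove them for the quadruples of optimal pairs.

\begin{lemma}\label{lem:mom}
There is $q>1$ such that $X_0$ and $\|X_\delta Y_\delta\|_{L^q}$ are bounded over all optimal pairs with $(\eta_0,Y_0)$ in a given compact subset of $E\times(0,\infty)$.
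\end{lemma}

\begin{proof}
On $\{X_\delta>0\}$ we have $Y_\delta\le U'(X_\delta)$. Treating $X_\delta\ge1$ and $X_\delta<1$ separately, (A2) gives $X_\delta Y_\delta\le C(X_\delta^p+Y_\delta^{1-1/\gamma})$. Choose $q>1$ with $qp\le p'$ and $q(1-1/\gamma)\le1$. Then \eqref{eq:mom} and $\E[Y_\delta]\le Y_0$ give
\[
X_0Y_0\le\|X_\delta Y_\delta\|_{L^q}\le C\big(X_0^p+Y_0^{1-1/\gamma}\big).\qedhere
\]
\end{proof}

Call $(\eta_*,y_*)\in E\times(0,\infty)$ \textbf{regular} if, for every $\eps>0$, there is a hedging curve with
\begin{equation}\label{eq:reg}
\chi(0)=\eta_*,\qquad\|\theta\|_\infty\le\eps,\qquad y_*e^{-J_1}<U'\big(\psi(\chi(1))\big).
\end{equation}
Thus an arbitrarily short hedgeable move leads to the region where terminal wealth is positive. A regular point may lie on the boundary of that region.

\begin{lemma}\label{lem:low}
Suppose that a hedging curve satisfies \eqref{eq:reg} for some $\eps\ge0$. Then there is $c>0$ such that $x\ge ce^{-\eps^2/\delta}$ for all $(\delta,\eta,x,y)\in\sS$ with $(\delta,\eta,y)$ near $(0,\eta_*,y_*)$.
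\end{lemma}

\begin{proof}
Choose $a>0$ with $I(y_*e^{3a-J_1})>\psi(\chi(1))$, and let $y\le e^ay_*$. By (S3), $\tP[H_\delta\le e^ay]\ge1-e^{-a}$. By (S2) and \eqref{eq:pair}, $\tP[M_\delta\ge c]\ge c$ for some $c>0$, provided $(\delta,\eta)$ is near $(0,\eta_*)$. Now (S1) gives $x\ge\E[M_\delta]\ge c^3e^{-\eps^2/\delta}$.
\end{proof}

The next lemma says that marginal utility is decreasing in wealth and Lipschitz in the other variables, up to a small error. The use of a product of differences is borrowed from the monotonicity method for forward-backward equations \cite{PW}.

\begin{lemma}\label{lem:comp}
Let $(\eta_*,y_*)$ be regular. There is $C$ such that, for all $(\delta,\eta,x,y)$ and $(\delta',\eta',x',y')$ in $\sS$ with $(\delta,\eta,y)$ and $(\delta',\eta',y')$ near $(0,\eta_*,y_*)$,
\[
\log\frac y{y'}\le C\omega,\qquad\text{where}\quad
\omega=\delta+\Big|\log\frac\delta{\delta'}\Big|+|\eta-\eta'|+\log^+\frac{x'}x .
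\]
\end{lemma}

\begin{proof}
The ratio $y/y'$ is bounded, so we may assume that $\omega$ is small. In particular, $\delta'\ge\delta/2$. Fix a closed ball $\mathcal B\subset E$ centered at $\eta_*$. If $\psi(\eta_*)>0$, choose it so that $\psi>0$ on $\mathcal B$.

\emph{Coupling.} Rescale both horizons to $[0,1]$, and drive both optimal pairs by the same Brownian motion. Write $R=(\eta,\log Z)$ and $R'=(\eta',\log Z')$ for the rescaled processes. Let $D$ be the event that, by time $1$, one of the states leaves $\mathcal B$, or $|\log Z|$ reaches $1$, or $|R-R'|$ reaches $2\omega$. Until this happens, $R$ and $R'$ have drifts $O(\delta)$ and diffusion coefficients $O(\sqrt\delta)$. Their difference has drift $O(\delta\omega)$ and diffusion coefficient $O(\sqrt\delta\,\omega)$. The exponential martingale inequality gives $\PP[D]\le Ce^{-c/\delta}$. By Lemma \ref{lem:mom} and H\"older's inequality,
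\begin{equation}\label{eq:bad}
\E[M_1H_1\mathbf 1_D]\le Ce^{-c_1/\delta},
\end{equation}
where $c_1>0$ is unaffected by shrinking the neighborhood of $(0,\eta_*,y_*)$.

Lemma \ref{lem:low} with $\eps^2=c_1/4$ lets us assume that $x'\ge ce^{-c_1/(2\delta)}$. If $\psi(\eta_*)=0$, the same lemma with the constant curve gives $x'\ge c$. In either case $x'+\psi\ge c$ on $\mathcal B$. Hence, for a constant $K$,
\begin{equation}\label{eq:psi}
\psi(\eta_1)\ge\psi(\eta'_1)-K\omega\big(x'+\psi(\eta_1')\big)\qquad\text{on }D^c .
\end{equation}

\emph{Comparison.} Put $a=3K+2$, and consider the $B$-integral
\[
\Delta=M-(1-a\omega)M'-3K\omega x' .
\]
Since $x\ge e^{-\omega}x'$, we have $\Delta_0\ge\omega x'$. On $D^c\cap\{\Delta_1>0\}$,
\[
X_1>(1-a\omega)e^{-2\omega}X_1'+K\omega x' .
\]
So $X_1>0$ there, and \eqref{eq:psi} gives $X_1+\psi(\eta_1)\ge e^{-C\omega}(X_1'+\psi(\eta'_1))$. By \eqref{eq:pair} and (A2), $Y_1\le e^{C\omega}Y'_1$. Hence $H_1\le e^{C_1\omega}H_1'$ on this event, for a constant $C_1$.

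Let $\Theta=H-e^{C_1\omega}H'$. This is a $W$-integral, so it is orthogonal to $\Delta$. By Tanaka's formula, $\Delta^+\Theta^+$ is a local submartingale. It is dominated by the martingale $MH$, so it is a submartingale. Its terminal value vanishes on $D^c$. Therefore \eqref{eq:bad} gives
\[
\omega x'\,\big(y-e^{C_1\omega}y'\big)^+\le Ce^{-c_1/\delta}.
\]
Since $\omega\ge\delta$, we get $y-e^{C_1\omega}y'\le C\delta^{-1}e^{-c_1/(2\delta)}\le C\omega$, and the claim follows.
\end{proof}

Lemma \ref{lem:comp} confines $(M,H)$ to a thin strip around a decreasing curve. We have no useful bound on the slope of this curve. The following estimate does not need one. Pairs of this kind are continuous relatives of the bi-martingales of \cite{AH}.

\begin{lemma}\label{lem:zig}
Let $\omega>0$, and let $\Gamma\subset\R^2$ be compact. Suppose that $h\le h'+\omega$ whenever $(m,h),(m',h')\in\Gamma$ and $m\ge m'$. If $M$ and $H$ are continuous local martingales with $\langle M,H\rangle=0$ and $(M,H)\in\Gamma$, then $\E[\langle H\rangle_\infty\,|\,\sF_0]\le64\omega^2$.
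\end{lemma}

\begin{proof}
By conditioning and translation, assume $(M_0,H_0)=(0,0)$. Let $\tau$ be the first time at which $|H|=4\omega$, with $\tau=\infty$ if there is none. Put $p_\pm=\PP[H_\tau=\pm4\omega]$. Since $\E[H_\tau]=0$, both are at most $1/2$. We claim that one of them is at most $1/4$.

Suppose that both are positive, and let
\[
m_+=\min\{-m:(m,4\omega)\in\Gamma\},\qquad m_-=\min\{m:(m,-4\omega)\in\Gamma\}.
\]
Comparison with the origin shows that $m_\pm>0$. If $(m,h)\in\Gamma$ and $m,h>0$, then $h\le\omega$ and $m<m_-$. If $m,h<0$, then $h\ge-\omega$ and $m>-m_+$. Thus $mh\le\omega\max(m_+,m_-)$ on $\Gamma$. As $MH$ is a bounded martingale,
\[
0=\E[M_\tau H_\tau]\le\omega\max(m_+,m_-)-4\omega(p_+m_++p_-m_-).
\]
This proves the claim. Hence $\PP[\tau<\infty]\le3/4$, while $\E[\langle H\rangle_\tau]\le16\omega^2$. Restart at $\tau$ and sum the geometric series.
\end{proof}

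We can now transport marginal utility along hedging curves.

\begin{lemma}\label{lem:hor}
Every regular point has an open neighborhood $\mathcal V$ with the following property. Let $(X,Y)$ be an optimal pair with horizon $T$, let $\chi$ be a hedging curve, and let $k>0$. If $(\chi(u),ke^{-J_u})\in\mathcal V$ for all $u$, then
\[
\oY(\chi(0))>k\quad\Longrightarrow\quad\oY(\chi(1))\ge ke^{-J_1}.
\]
\end{lemma}

\begin{proof}
Take $\mathcal V$ so small that Lemma \ref{lem:comp} applies over its closure, for small horizons. Put $\delta_i=i^{-3/2}$. If $\oY(\chi(0))>k$, then for every $r>0$ and all large $n$, with positive probability,
\[
|\eta_{T-\delta_n}-\chi(0)|<r\quad\text{and}\quad Y_{T-\delta_n}>k .
\]
We restart on this event. By (S2) and $\tP\sim\PP$, it is enough to prove, for each small $a>0$, that
\begin{equation}\label{eq:goal}
\tP\big[H_{\delta_n}\ge ke^{-a}\big]\to1\qquad\text{as }n\to\infty,\ r\to0,
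\end{equation}
uniformly over optimal pairs with horizon $\delta_n$, $|\eta_0-\chi(0)|<r$ and $H_0>k$.

\emph{Step 1: localization.} Put $t_i=\delta_n-\delta_i$ for $i\ge n$, and $R=(\eta,\log Z)$. Let $\vartheta$ be the first time $t$ at which $R_t$ is at distance $a$ or more from its limit in (S2), or at which $|R_t-R_{t_i}|\ge K/i$ with $t\in[t_i,t_{i+1}]$.

Before $\vartheta$, the diffusion coefficient of $R$ is bounded, and its $\tP$-drift is at most $Cn^{3/2}$. Since $t_{i+1}-t_i\le\frac32i^{-5/2}$, the drift contributes at most $C/i$ over $[t_i,t_{i+1}]$. The martingale part moves by $1/i$ on this interval with probability at most $Ce^{-c\sqrt i}$. So for a suitable constant $K$, we have $\tP[\vartheta\le\delta_n]\to0$.

Let $\tau$ be the first time at which $H=k$, and let $\tau'$ be the first time after $\tau$ at which $|\log(H/k)|=a$. Truncate both at $\vartheta\wedge\delta_n$. If $a$ is small and $\tau<\tau'$, then $(\eta,Y)\in\mathcal V$ on $[\tau,\tau']$.

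\emph{Step 2: one interval.} Condition on $\sF_{t_i}$, on the event $\{t_i<\vartheta\}$. Let $\Gamma_i$ be the set of points $(\zeta x,y/\zeta)$ such that, for some $\delta\in[\delta_{i+1},\delta_i]$ and some $\eta$,
\[
(\delta,\eta,x,y)\in\sS,\qquad(\eta,y)\in\overline{\mathcal V},\qquad|(\eta,\log\zeta)-R_{t_i}|\le K/i .
\]
This set is compact by Lemma \ref{lem:mom}. By \eqref{eq:inS}, $(M,H)$ stays in it during $[\tau,\tau']\cap[t_i,t_{i+1}]$, if $\tau<\tau'$.

If two points of $\Gamma_i$ satisfy $\zeta x\ge\zeta'x'$, then $\log(x'/x)\le2K/i$. Lemma \ref{lem:comp} then gives $y/\zeta\le y'/\zeta'+C/i$. Let $A^i$ be the quadratic variation of $H$ accumulated during $[\tau,\tau']\cap[t_i,t_{i+1}]$. Lemma \ref{lem:zig}, applied under $\PP$ from an arbitrary stopping time $\upsilon\ge t_i$, gives
\[
\E[A^i_{t_{i+1}}-A^i_{\upsilon\wedge t_{i+1}}\,|\,\sF_\upsilon]\le C_2/i^2 ,
\]
where $C_2$ does not depend on $i$, $n$ or the pair.

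\emph{Step 3: change of measure.} We use Khas'minskii's lemma: if a continuous increasing process starts at zero and its conditional expected future increase is always at most $\alpha\le1/2$, then its terminal value has exponential moment at most $(1-\alpha)^{-1}\le e^{2\alpha}$. Apply it successively to the processes $n^2A^i/(2C_2)$. For $A=\langle H\rangle_{\tau'}-\langle H\rangle_\tau$, we obtain
\[
\E\exp\Big(\frac{n^2A}{2C_2}\Big)\le\exp\Big(\sum_{i\ge n}\frac{n^2}{i^2}\Big)\le e^{2n}.
\]
By (S1),
\[
\tP[A>n^{-1/4}]^2\le\exp\Big(\|\theta\|^2_\infty n^{3/2}+2n-\frac{n^{7/4}}{2C_2}\Big)\to0 .
\]
Since $H$ is a $\tP$-local martingale, $\sup_{[\tau,\tau']}|H-H_\tau|\to0$ in $\tP$-probability. So, with probability tending to one, $H$ either never reaches $k$ or stays above $ke^{-a}$ afterwards. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that an optimal pair satisfies $Y_T\le U'(\psi(\eta_T))$ a.s. We construct a floor. By \eqref{eq:pair}, $Y_T=U'(X_T+\psi(\eta_T))$. By Lemma \ref{lem:vert}, $\uX(s,f)=g(s)$ for some $g:E_S\to[0,\infty]$. Continuity of $\psi$ gives
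\begin{equation}\label{eq:env}
\oY=U'(g+\psi)\le U'(\psi)\qquad\text{on }E .
\end{equation}

Let $\chi$ be a hedging curve, and put $\Lambda(u)=\oY(\chi(u))e^{J_u}\in[0,\infty]$. Fix $k\in(0,\infty)$, and let $u_*$ lie in the closure of $\{\Lambda>k\}$. Then the point $(\chi(u_*),ke^{-J_{u_*}})$ is regular. Indeed, take $u$ close to $u_*$ with $\Lambda(u)>k$. The part of $\chi$ from $u_*$ to $u$, parametrized by $[0,1]$, has a control of size $O(|u-u_*|)$. It satisfies the last condition in \eqref{eq:reg} by \eqref{eq:env}.

Choose such a $u$ very close to $u_*$, and choose $k'\in(k,\Lambda(u))$ very close to $k$. Apply Lemma \ref{lem:hor} to the parts of $\chi$ that start at $u$, at the level $k'e^{-J_u}$. It gives $\Lambda\ge k'>k$ on a neighborhood of $u_*$. Thus $\{\Lambda>k\}$ is both open and closed in $[0,1]$. As $k$ was arbitrary, $\Lambda$ is constant.

It remains to show that $g$ is finite. By \eqref{eq:env}, $g=\infty$ exactly where $\oY=0$, and this property is preserved along hedging curves. The hedging curves from any point $(s,f)$ reach all prices near $s$. Hence $\{g<\infty\}$ is open and closed in $E_S$. It is nonempty because $X_T\ge g(S_T)$. So $g$ is a floor, which is a contradiction.

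The last assertion follows from Lemma \ref{lem:exist} and \eqref{eq:pair}.
\end{proof}

\section{Consequences for the dual problem}\label{sec:dual}

For a bounded endowment $\vp(\eta_T)$, the problem of \cite{CSW,LSZ} is to maximize $\E[U(X_T+\vp(\eta_T))]$ over all admissible $X$, with $U=-\infty$ on $(-\infty,0)$. Its dual is
\begin{equation}\label{eq:dual}
\inf_{\Q\in\sM}\E\Big[V\Big(z\frac{d\Q}{d\PP}\Big)+z\frac{d\Q}{d\PP}\vp(\eta_T)\Big],\qquad z>0 .
\end{equation}
The value is finite by (A2), (A3) and \cite[Theorem 2.2]{KS}. A minimizer exists in the weak$^*$ closure of $\sM$, once the objective is suitably extended \cite{CSW}. Following \cite{CDP}, a \textbf{marginal price} of a bounded claim, given a position, is a price at which buying or selling any amount of the claim does not increase the maximal expected utility.

\begin{lemma}\label{lem:foc}
Assume \emph{(A1)--(A3)}, and let $\vp\ge0$ be bounded and measurable.
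\begin{enumerate}
\item Let $\Q\in\sM$ attain \eqref{eq:dual}, and let $Y$ be $z$ times its density process. Then there is an admissible $X$ such that $XY$ is a martingale and $X_T+\vp(\eta_T)=I(Y_T)$.
\item If \eqref{eq:dual} is not attained for any $z>0$, then for every $x>0$ some bounded claim has more than one marginal price given $x+\vp(\eta_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $Y'$ correspond to another element of $\sM$, and let $Y^\eps=(1-\eps)Y+\eps Y'$ with $\eps\le1/2$. Minimality and convexity give
\[
\E\big[(I(Y_T^\eps)-\vp(\eta_T))(Y_T-Y'_T)\big]\ge0 .
\]
By (A2), $Y_TI(Y^\eps_T)\le C(V(Y_T)-V(2Y_T))\in L^1$. Letting $\eps\downarrow0$, we see that $\Q$ maximizes the expectation of $I(Y_T)-\vp(\eta_T)$ over $\sM$. The superreplication theorem \cite{DS} gives an admissible $X$ that starts at this maximum and dominates the claim. Since $X$ is a $\Q$-supermartingale, it replicates the claim exactly and is a $\Q$-martingale.

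(2) We use Lemma 2.4, Theorem 5.2 and Corollary 5.3 of \cite{CDP}. The marginal prices are the expectations under the normalized finitely additive dual minimizers for the position $x+\vp(\eta_T)$. Moreover, there is a minimizing sequence $z_n\Q_n$ with $\Q_n\in\sM$ and $z_n\to z>0$, and all its weak$^*$ cluster points are minimizers.

If all marginal prices were unique, $\Q_n$ would have only one cluster point $\Q$, and would converge to it setwise. By the Vitali--Hahn--Saks theorem, $\Q$ would be countably additive. Its density is proportional to terminal marginal utility \cite{CSW}, hence positive. So $\Q$ would lie in $\sM$ and attain \eqref{eq:dual}.
\end{proof}

Adding a replicable claim to the endowment only shifts the initial capital. Up to such a shift, the next condition is (B1) of \cite{LSZ}.
\begin{enumerate}[label=(\textbf{B\arabic*})]
\item Every admissible $X$ with $X_T+\psi(\eta_T)\ge0$ satisfies $X_T\ge0$.
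\end{enumerate}
Under (B1), the nonnegativity constraint in \eqref{eq:primal} is no restriction. The condition holds whenever $\inf_f\psi(s,f)=0$ for all $s$. Indeed, $X_T+\psi(\eta_T)\ge0$ implies $\uX\ge-\psi$, and then $\uX\ge0$ by Lemma \ref{lem:vert}.

\begin{corollary}\label{cor:dual}
Assume \emph{(A1)--(A4)} and \emph{(B1)}. Suppose that $\vp=\psi$ is bounded and has no floor. Then:
\begin{enumerate}
\item problem \eqref{eq:dual} has no minimizer in $\sM$, for any $z>0$;
\item for every $x>0$, if $X$ is the optimal wealth, there is no local martingale deflator $Y$ such that $Y_T=U'(X_T+\psi(\eta_T))$ and $XY$ is a martingale;
\item for every $x>0$, some bounded claim has more than one marginal price given $x+\psi(\eta_T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A deflator as in (2) would give an optimal pair with $Y_T\le U'(\psi(\eta_T))$, contrary to Theorem \ref{thm:main}. So would a minimizer in (1), by Lemma \ref{lem:foc}(1) and (B1). Lemma \ref{lem:foc}(2) gives (3).
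\end{proof}

\begin{remark}
Write the optimal wealth as $dX=X\alpha\cdot(\lambda\,dt+dB)$ until it first vanishes. On $\{X_T=0\}$, the integral $\int|\alpha|^2dt$ is infinite. So, under the hypotheses of Theorem \ref{thm:main}, the optimal proportions are not square integrable, for any initial capital. This answers the question in \cite[Section 5.3]{HHIRZ} in the negative, already in the setting of Proposition \ref{pro:ex}.
\end{remark}

\begin{remark}\label{rem:GLY}
Theorem 3.7 of \cite{GLY} asserts that, in a Brownian filtration, the regular part of the dual optimizer is the terminal value of a local martingale deflator started at $1$. This is incompatible with Corollary \ref{cor:dual}(2). Here is a direct counterexample.

Let $S=\mathcal E(B)$ and $U=\log$, and put
\[
M_t=\tfrac12\PP[B_T>0\,|\,\sF_t],\qquad H=1+\mathcal E(W),\qquad\tau=\inf\{t:M_tH_t=1\}\wedge T .
\]
The endowment is $\vp_T=1/H_\tau-M_\tau+\mathbf 1_{\{M_\tau=0\}}\in[0,2]$. At any time before $\tau$, a large drift of $W$ makes the event $\{\tau<T\}$ almost certain, and $\vp_T=0$ on this event. So every admissible $X$ with $X_T+\vp_T\ge0$ is nonnegative on $[0,\tau]$.

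Let $G=1/(M_\tau+\vp_T)$. Then $G\le H_\tau$, with equality exactly when $M_\tau>0$. For every such $X$,
\[
\E[GX_T]\le\E[H_\tau X_\tau]\le2X_0,
\]
with equality for the stopped process $M^\tau$. By concavity, $M^\tau$ is optimal for $x=1/4$. Scaling it shows that the marginal value of wealth is $2$. The regular part of the dual optimizer therefore has density $G/2$.

Let $Y$ be a supermartingale deflator with $Y_0=2$ and $Y_T=G$. Then $YM^\tau$ has constant expectation, so it equals the bounded martingale $H^\tau M^\tau$. Since $M>0$ on $[0,T)$, we get $Y=H^\tau$ on $[0,T)$. Thus $Y$ jumps at $T$ on $\{M_\tau=0\}$, an event of positive probability. A local martingale in a Brownian filtration cannot jump.
\end{remark}

\section{Sufficient conditions for the absence of floors}\label{sec:factor}

By a \textbf{factor model} we mean one with $E=(0,\infty)^d\times\R^m$ and $\sigma(s,f)=\operatorname{diag}(s)\bar\sigma(f)$, in which:
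\begin{itemize}
\item $\bar\sigma,\lambda,\beta,\rho,\varsigma$ are Lipschitz functions of $f$ alone;
\item $\bar\sigma,\bar\sigma^{-1},\lambda,\rho,\varsigma,\varsigma^{-1}$ are bounded, and $\inf|\lambda|>0$.
\end{itemize}
Conditions (A1) and (A3) then hold. We use the coordinates $\xi=\log s$, and put $\kappa=(\bar\sigma^\top)^{-1}\lambda$. Hedging curves solve $df=\rho\bar\sigma^{-1}d\xi$, and $dJ=\kappa(f)\cdot d\xi$. Both are invariant under translations in $\xi$.

\begin{lemma}\label{lem:loop}
In a factor model with nonconstant $\kappa$, there is $\eps_0>0$ such that no function $\ell:E\to(-\infty,\infty]$, other than $\ell\equiv\infty$, has both of these properties:
\begin{enumerate}
\item $\ell+J$ is constant along every hedging curve;
\item for some $N$, $|\ell(\xi,f')-\ell(\xi,f)|\le\eps_0$ for all $f'$ whenever $\ell(\xi,f)\le-N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $f_1,f_2$ with $\kappa(f_1)\ne\kappa(f_2)$, and let $v$ be a small nonzero multiple of the difference. The hedging curves over the segment from $\xi$ to $\xi+v$ that start at $f_1$ and $f_2$ have total integrals $J^1\neq J^2$, which do not depend on $\xi$. Put $\eps_0=|J^1-J^2|/3$.

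Suppose that $\ell$ has both properties and is finite at some point. From there, follow the hedging curve with $\dot\xi=\bar\sigma\lambda$. Along it $\dot J=|\lambda|^2$, so $\ell\to-\infty$. By (2), there is $\xi$ with $\ell(\xi,f_1)\le-N-|J^1|$. Then (2) applies at both ends of the two curves above, and (1) gives $|J^1-J^2|\le2\eps_0$. This is a contradiction.
\end{proof}

\begin{proposition}\label{pro:nofloor}
Consider a factor model and assume \emph{(A2)}. Let $\psi\ge0$ be bounded, with $\inf_f\psi(s,f)=0$ for all $s$. If $\psi$ has a floor, then $\psi\equiv0$.
\end{proposition}

\begin{proof}
Let $g$ be a floor, and put $\ell=\log U'(g+\psi)$. This function has property (1) of Lemma \ref{lem:loop}. By (A2),
\[
|\ell(\xi,f')-\ell(\xi,f)|\le\gamma\|\psi\|_\infty/g,\qquad g\ge I(e^{\ell(\xi,f)})-\|\psi\|_\infty .
\]
So it has property (2) for every $\eps_0>0$. If $\kappa$ is not constant, it follows that $\ell\equiv\infty$, and hence $\psi\equiv0$.

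Let $\kappa$ be constant, and suppose that $\ell(\xi,f)<\infty$. Move $(\xi,f)$ and $(\xi,f')$ along the hedging curves over the ray $\xi+r\kappa$, $r\ge0$. Both values of $\ell$ decrease by $r|\kappa|^2$, so their difference stays constant. By (2), it tends to zero. Hence $\ell$, and with it $\psi$, does not depend on $f$. Again $\psi\equiv0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:ex}]
The model is a factor model, and (B1) holds. For bounded $\psi$, apply Proposition \ref{pro:nofloor}, Theorem \ref{thm:main} and Corollary \ref{cor:dual}. For $\psi(f)=e^f$, a floor would satisfy
\[
g(se^{\sigma_0b})+e^{f+\varrho b}=\big(g(s)+e^f\big)e^{\lambda b/\gamma_0}\qquad\text{for all }s,f,b .
\]
This forces $\lambda=\gamma_0\varrho$.
\end{proof}

\begin{theorem}\label{thm:class}
Consider a factor model and assume \emph{(A2)}. Let $\vp$ be bounded and Lipschitz, and put $\underline\vp(s)=\inf_f\vp(s,f)$ and $\psi=\vp-\underline\vp$. Suppose that $\underline\vp(S_T)$ is replicable; this is automatic if $\bar\sigma$ is constant or if $\vp$ depends on $f$ alone. Then the following are equivalent:
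\begin{enumerate}
\item $\vp(\eta_T)$ is replicable;
\item problem \eqref{eq:dual} has a minimizer in $\sM$ for every $z>0$;
\item problem \eqref{eq:dual} has a minimizer in $\sM$ for some $z>0$;
\item for some $x>0$, the solution of \eqref{eq:primal} satisfies $X_T>0$ a.s.;
\item for some $x>0$, every bounded claim has a unique marginal price given $x+\psi(\eta_T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (1), the minimizers of \eqref{eq:dual} are those for zero endowment. Since $\lambda$ is bounded, \cite[Theorem 5.1 and Example 5.2]{KW} gives (2), and so (3).

The endowments $\vp$ and $\psi$ have the same dual minimizers, and $\psi$ satisfies (A4) and (B1). By Theorem \ref{thm:main} and Corollary \ref{cor:dual}, each of (3), (4) and (5) implies that $\psi$ has a floor. Proposition \ref{pro:nofloor} then gives $\psi\equiv0$.

Conversely, $\psi\equiv0$ gives (1). It gives (4) by \eqref{eq:pair}, and (5) by (2) and \cite{HKS}.
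\end{proof}

\section{A singular part without a facelift}\label{sec:put}

Consider a put in a factor model. Volatility is bounded, so the lower hedging price of the put converges to its payoff at maturity. By the main theorem of \cite{LSZ}, there is no facelift. Nevertheless, the dual optimizer can be singular at every wealth level. The put pays its holder a running income in excess of its lower hedging price, and she cannot borrow against that income, much as in \cite{HP}.

\begin{theorem}\label{thm:put}
Consider a factor model with $d=m=1$, and assume \emph{(A2)}. Suppose that $\bar\sigma(f)>\sigma_*:=\inf\bar\sigma>0$ for all $f$, and that $\lambda/\bar\sigma$ is not constant. For $\vp(s,f)=(1-s)^+$, problem \eqref{eq:dual} has no minimizer in $\sM$, for any $z>0$.
\end{theorem}

By Lemma \ref{lem:foc}(2), for every $x>0$ some bounded claim then has more than one marginal price given $x+\vp(\eta_T)$.

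\begin{proof}
Suppose that $\Q$ is a minimizer. Take $X$ and $Y$ from Lemma \ref{lem:foc}(1), and put $G=X_T+\vp(\eta_T)=I(Y_T)$. Note that $X\ge-1$. We write $\E_\tau$ for conditional expectation given $\sF_\tau$.

\emph{Step 1: income.} Let $w(t,s)$ be the Black--Scholes price of the put at volatility $\sigma_*$. For $j>0$ and $f_*\in\R$, there is a measure in $\sM$ under which $F$ has drift $-j(F-f_*)$. The process $X$ is a supermartingale under it. Letting $j\to\infty$, and then $\bar\sigma(f_*)\to\sigma_*$, we get $X_t+w(t,S_t)\ge0$.

The $\Q$-drift of $w(t,S_t)$ is $\mu=\frac12(\bar\sigma^2-\sigma_*^2)s^2w_{ss}$, which is continuous and positive on $[0,T)\times E$. Hence, for every stopping time $\tau$,
\[
\E^\Q_\tau\Big[\int_\tau^T\mu\,dt\Big]\le\E^\Q_\tau[G].
\]
Put $a=I(Y_\tau)$. By (A2), $GY_T\le aY_T+Y_\tau a^{1-p}G^p$. H\"older's inequality gives $\E_\tau[G^p]\le C(X_\tau+1)^p$. So
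\[
X_\tau\le\E^\Q_\tau[G]\le a+Ca^{1-p}(X_\tau+1)^p .
\]
If $a\le1$, this bounds $X_\tau$ by a constant. With $b=(1-p)/(2\gamma)$, we conclude that
\begin{equation}\label{eq:inc}
\E^\Q_\tau\Big[\int_\tau^T\mu\,dt\Big]\le CY_\tau^{-2b}\qquad\text{on }\{Y_\tau\ge U'(1)\}.
\end{equation}

\emph{Step 2: $Y$ is locally bounded.} Let $\mathcal K\subset[0,T)\times E$ be compact. We claim that, for a large constant $y_0$, a.s.\ $Y_t<y_0$ whenever $(t,\eta_t)\in\mathcal K$. Otherwise, let $\tau_0$ be the first time at which this fails, and work on the event that it exists.

Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $(t,\eta_t)$ has moved by $r2^{-k}$. For small $r$, the path stays in a compact subset of $[0,T)\times E$, on which $\mu\ge c$. Put $y_k=y_08^{k/b}$ and $h_k=y_k^{-b}$. On $\{Y_{\tau_k}\ge y_k\}$, use \eqref{eq:inc} and Chebyshev's inequality to get
\begin{align*}
\Q[Y_{\tau_{k+1}}<y_{k+1}\,|\,\sF_{\tau_k}]
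&\le\Q[\tau_{k+1}-\tau_k>h_k\,|\,\sF_{\tau_k}]\\
&\quad+\frac{y_{k+1}}{y_k}\,\PP[\tau_{k+1}-\tau_k\le h_k\,|\,\sF_{\tau_k}]\\
&\le Ch_k+C4^kh_k\le Cy_0^{-b}2^{-k}.
\end{align*}
For large $y_0$, these bounds sum to less than one. So the continuous process $Y$ is unbounded on $[0,T]$ with positive probability, which is impossible.

\emph{Step 3: large wealth.} Fix a small $\eps>0$. Since $\lambda$ is bounded, (A2) shows that, for $t$ close to $T$ and all $\bar x>0$,
\[
\E_t\big[V(U'(\bar x)Z_T/Z_t)\big]\le V(U'(\bar x))+\eps^2\bar xU'(\bar x).
\]
Take $\bar x=\max(X_t,\eps^{-2})$. Fenchel's inequality and $\E_t[GZ_T/Z_t]\le X_t+1$ give $\E_t[U(G)]\le U(\bar x)+2\eps^2\bar xU'(\bar x)$. For $x'>0$, concavity gives $U(x')\le U(G)+Y_T(x'-X_T)$. Therefore
\[
U(x')-U(\bar x)\le2\eps^2\bar xU'(\bar x)+Y_t(x'-X_t).
\]
Taking $x'=(1\pm\eps)\bar x$, we obtain, for all $t$ close to $T$,
\begin{equation}\label{eq:rich}
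\Big|\log\frac{Y_t}{U'(X_t)}\Big|\le C\eps\ \text{ if }X_t\ge\eps^{-2},\qquad
Y_t\ge c_\eps>0\ \text{ otherwise},
\end{equation}
where $C$ does not depend on $\eps$.

\emph{Step 4: envelopes.} Fix $t_0<T$ such that \eqref{eq:rich} holds near $t_0$. Define
\[
\ell(\eta)=\lim_{r\downarrow0}\ \sup_{|t-t_0|<r}\ \esssup_{\{|\eta_t-\eta|<r\}}\log Y_t ,
\]
and let $g$ be the corresponding lower envelope of $X$. By Step 2, $\ell<\infty$. The proof of Lemma \ref{lem:vert}, applied on short intervals near $t_0$, shows that $g$ does not depend on $f$.

Next, let $\chi$ be a hedging curve and $\log k<\ell(\chi(0))$. Restart at a time near $t_0$, on an event where the state is near $\chi(0)$ and $Y>k$. Stop when $(\eta,\log Z)$ is at a small distance $a$ from its limit in (S2). By Step 2 and (S3), the stopped process $H=Y/Z$ is a $\tP$-martingale bounded by a constant $C$. It therefore ends above $ke^{-a}$ with probability at least $k(1-e^{-a})/C$. By (S2), $\ell(\chi(1))\ge\ell(\chi(0))-J_1$. Reversing the curve gives equality.

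By \eqref{eq:rich}, $\ell=-\infty$ exactly where $g=\infty$. As in the proof of Theorem \ref{thm:main}, it follows that $g$ and $\ell$ are finite everywhere. If $\ell(\xi,f)$ is sufficiently negative, \eqref{eq:rich} gives $g(\xi)>\eps^{-2}$. It then gives
\[
|\ell(\xi,f')-\log U'(g(\xi))|\le C\eps\qquad\text{for all }f' .
\]
For $2C\eps\le\eps_0$, this contradicts Lemma \ref{lem:loop}, since $\kappa=\lambda/\bar\sigma$ is not constant.
\end{proof}

\end{document}
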